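# Absence of phase transitions in the information transferred by a random Gaussian layer of centred sigmoidal or rectifying units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a large two-layer network with correlated Gaussian inputs, independent Gaussian connectivities, and Gaussian noise before and after the transfer function. The transfer function is either a centred sigmoid (odd, nondecreasing, concave on the positive axis) or belongs to a class of rectifiers that contains $\max(h,0)$. We prove that the mean-field equations have exactly one solution, for every positive output noise and every ratio of outputs to inputs. The limiting information per unit is therefore an infinitely differentiable function of the parameters. If the transfer function is also Lipschitz, message passing attains the optimal decoding error, so there is no hard phase.

For the hyperbolic tangent, no phase transition of finite order separates the linear channel from the binary one. At fixed slope at the origin, saturation strictly lowers the information at every strength of the non-linearity. The likelihood of a saturating unit is not log-concave, and the proof rests instead on exact identities for the posterior variance of a monotone unit. We also show that an off-centre threshold can produce a first-order transition.

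## 1 Introduction

The information that a two-layer network conveys about a Gaussian input was first computed in two extreme cases. For linear units it is the logarithm of a ratio of determinants [3]. For binary units with random couplings it was obtained by the replica method [4, 5].

Korutcheva and Del Prete [1], extending [2], set out to connect the two cases. They considered sigmoidal units with input and output noise, and expanded the information in Feynman diagrams around the linear channel. For Gaussian connectivities, the low-order terms that they evaluated reduce the information. Such an expansion leaves two questions open. Does a singularity separate the strongly non-linear channel from the linear one? Does the loss persist beyond weak non-linearities?

Later work reduced the first question to the study of a function of one variable. Barbier, Krzakala, Macris, Miolane and Zdeborová [6] proved that, for independent inputs, the information is given by the extremum of a replica-symmetric potential. See [7] for correlated Gaussian inputs. The stationary points of this potential are the fixed points of approximate message passing [8, 9]. When several coexist, there can be a first-order transition and a *hard phase*, in which message passing is suboptimal.

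Whether this happens has mostly been decided numerically, one channel at a time. For Gaussian inputs and a log-concave likelihood, the Brascamp–Lieb inequality [10] excludes coexistence. But a bounded nonconstant transfer function followed by Gaussian noise never has a log-concave likelihood. The difficulty is real: output noise opens computational gaps for some transfer functions [11], and label noise does so even for a monotone unit with a large threshold [12].

Here we prove that coexistence never occurs for centred sigmoids, nor for a class of rectifiers, with Gaussian inputs, noise and connectivities. This answers both questions for the random network of [1]. It also shows that noisy regression with Gaussian weights and design has no hard phase for the tanh, logistic, ReLU or softplus link. We know of no earlier proof of these facts.

The formula for the information is the expected one, and without input noise it is essentially contained in [6, 7]. The new results are the uniqueness of the solution, its consequences, and the inequality behind it (Theorem 1). That inequality concerns a scalar function whose monotonicity properties were used in [13] to compare the spectra of sensing matrices.

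## 2 The model

The network is that of [1], with $N$ inputs and $M$ outputs:

$$
\boldsymbol V=G(J\boldsymbol y)+\boldsymbol z,\qquad \boldsymbol y=\boldsymbol x+\boldsymbol\nu . \tag{1}
$$

The function $G$ acts on each component. The vectors $\boldsymbol x,\boldsymbol\nu,\boldsymbol z$ are independent centred Gaussians with covariances $C$, $b_0I$ and $bI$, where $b_0\ge0$ and $b>0$. The matrix $J$ is independent of them, has independent $\mathcal N(0,1/N)$ entries, and is known to the receiver.

We let $M/N\to\alpha\in(0,\infty)$. The eigenvalues of $C$ are uniformly bounded, and their empirical distribution converges to a law $\mu\neq\delta_0$. The variance of each local field then tends to

$$
\rho=b_0+\int\lambda\,d\mu(\lambda).
$$

We call $G$ **monotone** if it is nondecreasing, nonconstant, and satisfies $|G(h)-G(h')|\le K(1+|h-h'|)$ for some $K$. We consider two subclasses.

* $G$ is a **sigmoid** if it is odd and concave on $[0,\infty)$. A jump at the origin is allowed. Examples are $h$, $\tanh h$, $\operatorname{erf}h$, symmetric clipping and $\operatorname{sgn}h$.
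* $G$ is a **rectifier** if it is Lipschitz and, for some $L$ and almost every $h$,
$$
G'(h)\le L\le G'(h)+G'(-h).
$$
Examples are $\max(h,0)$, its leaky versions, $\ln(1+e^h)$, and any function with slope in $[L/2,L]$.

Adding a constant to $G$ changes nothing, so the logistic function is covered too.

The mutual information, averaged over $J$, is

$$
I_N=I(\boldsymbol x;\boldsymbol V|J)=I(\boldsymbol y;\boldsymbol V|J)-I(\boldsymbol y;\boldsymbol V|\boldsymbol x,J). \tag{2}
$$

Up to the entropy of $\boldsymbol z$, the two terms are the output entropy and the equivocation.

## 3 A single-unit approach to the mutual information

### 3.1 The scalar channel

For $0<v\le\rho$, put $q=\rho-v$ and consider one unit,

$$
h=\omega+\sqrt v\,\xi,\qquad V=G(h)+z .
$$

Here $\omega\sim\mathcal N(0,q)$, $\xi\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,b)$ are independent. The variable $\omega$ represents the part of the field that is already known.

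We write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for expectation and covariance conditional on $(\omega,V)$, and $E$ for the full expectation. Let $s=\langle\xi\rangle$ and $u=\langle\xi^2\rangle-s^2$, and define

$$
\Psi(v)=I(h;V|\omega),\qquad \eta(v)=Es^2=1-Eu,\qquad \Delta=E[u(1-u)]. \tag{3}
$$

Knowing $\omega$ amounts to observing $h$ in a Gaussian channel with signal-to-noise ratio $1/v-1/\rho$. We use two standard formulas for derivatives with respect to such a ratio. The derivative of the information is half the minimum mean square error [14]. For a scalar signal with finite moments, the derivative of that error is minus the mean square of the posterior variance [15]. Applied conditionally on $V$, they give

$$
\Psi'(v)=\frac{\eta}{2v},\qquad v\,\eta'(v)=\Delta,\qquad \Big(\frac\eta v\Big)'=-\frac{E(1-u)^2}{v^2}\le0 . \tag{4}
$$

For monotone $G$ we have $0<\eta<1$. The Gaussian bound on entropy gives

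$$
\eta\le2\Psi\le E\big(G(h)-G(\omega)\big)^2/b,
$$

so both $\eta$ and $\Psi$ vanish as $v\to0$.

A log-concave likelihood would give $u\le1$ pointwise, and hence $\eta'\ge0$. In our setting $u$ can be unbounded. For example, take $G=\operatorname{sgn}$, a large $\omega$, and the value of $V$ that makes the two signs of $h$ equally likely. The following averaged bounds hold nevertheless.

**Theorem 1.** *Let $b>0$ and $0<v<\rho$.*

*(a) For every monotone $G$, $\ q\,\eta'\ge-\frac17(1-\eta)$.*

*(b) For a sigmoid, $\ q\,\eta'\ge-\frac12\eta$.*

*(c) For a rectifier, $\ q\,\eta'\ge-\frac{17}{21}\eta$.*

Use (a) when $\eta\ge3/20$, and (b) or (c) otherwise. For both classes this gives

$$
q\,\eta'\ge-\tfrac{20}{21}\,\eta(1-\eta). \tag{5}
$$

In particular, $\eta/q$ and $\eta/[(1-\eta)q]$ have strictly positive derivatives in $v$.

### 3.2 The mean-field equations

By a *spectrum* we mean a compactly supported probability measure $\sigma$ on $[0,\infty)$ with $0<\int\lambda\,d\sigma\le\rho$. For $r\ge0$, let

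$$
m_\sigma(r)=\int\frac{\lambda\,d\sigma(\lambda)}{1+r\lambda},\qquad
\Phi_\sigma(r)=\frac12\int\ln(1+r\lambda)\,d\sigma-\frac r2\,m_\sigma(r)+\alpha\Psi(m_\sigma(r)). \tag{6}
$$

By (4), the stationary points of $\Phi_\sigma$ are the solutions of

$$
v=m_\sigma(r),\qquad rv=\alpha\,\eta(v). \tag{7}
$$

Let $\sigma_1$ be $\mu$ shifted by $b_0$, and let $\sigma_0=\delta_{b_0}$.

**Theorem 2.** *In the model of Section 2, let $G$ be a sigmoid or a rectifier.*

*(i) For every spectrum $\sigma$, equations (7) have exactly one solution. It minimises $\Phi_\sigma$, and $\Phi_\sigma''>0$ there.*

*(ii) The information per input converges:*

$$
\lim_{N\to\infty}\frac{I_N}N=i=\min\Phi_{\sigma_1}-\min\Phi_{\sigma_0}. \tag{8}
$$

*The second term is absent if $b_0=0$.*

*(iii) For the transfer functions $A\,G(kh)$, the limit $i$ is $C^\infty$ in $(\alpha,b,b_0,A,k)\in(0,\infty)^5$. For $b_0=0$ it is $C^\infty$ in the other four parameters.*

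*(iv) Suppose also that $G$ is Lipschitz, and let $\varepsilon>0$. Then message passing, with a number of iterations independent of $N$, produces an estimate $\hat{\boldsymbol x}$ such that*

$$
\limsup_{N\to\infty}\frac1N\,E\big|\hat{\boldsymbol x}-E[\boldsymbol x|\boldsymbol V,J]\big|^2\le\varepsilon .
$$

Sections 4 and 5 prove Theorem 1 and part (i). Section 6 proves the remaining parts.

## 4 A formalism for the posterior moments

In this section and in Sections 5.1–5.3 we replace $G(h)$ by $G(\sqrt v\,h)/\sqrt b$ and $q$ by $q/v$. This preserves the three classes and reduces the problem to $v=b=1$. By (4), the quantity to be bounded in Theorem 1 becomes $q\Delta$.

We may also assume that $G$ is smooth, that $G'>0$, and that all derivatives of $G$ are bounded. Convolution with a narrow Gaussian achieves this, and it clearly preserves the rectifier condition. It also preserves the sigmoid condition. Indeed, $dG$ is then a positive mixture of $\delta_0$ and Lebesgue measures on symmetric intervals, and each of these becomes even and nonincreasing in $|h|$ after smoothing.

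As the smoothing is removed, the density of $(\omega,V)$ and the function $u$ converge pointwise. Since $Eu^4\le E\xi^8$ throughout, $\eta$ and $\Delta$ converge too.

### 4.1 Rules for integration by parts

The posterior density of $h$ is

$$
\pi(h)\propto\exp\big(\omega h+VG(h)-h^2/2-G(h)^2/2\big).
$$

Introduce the notation

$$
\hat h=\langle h\rangle=\omega+s,\quad \zeta=h-\hat h,\quad \kappa=\langle\zeta^3\rangle,\quad
\theta=\langle G'\rangle,\quad \beta=\operatorname{Cov}(h,G),\quad \tau=\omega/q .
$$

Two increasing functions of $h$ have nonnegative covariance. Monotonicity of $G$ therefore gives $\theta,\beta>0$ and supplies two probability densities in a variable $t$:

$$
\pi_1(t)=\frac{G'(t)\pi(t)}{\theta},\qquad \pi_2(t)=\frac{\operatorname{Cov}(\mathbf 1_{h>t},G)}{\beta}.
$$

Let $a,a_2$ be the first two moments of $t-\hat h$ under $\pi_1$, and let $c,c_2$ be those under $\pi_2$. For a polynomial $f$ we have $\operatorname{Cov}(f(h),G)=\beta\int f'\pi_2$. Hence

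$$
\theta a=\langle G'\zeta\rangle,\quad \theta a_2=\langle G'\zeta^2\rangle,\quad
2\beta c=\operatorname{Cov}(\zeta^2,G),\quad 3\beta c_2=\operatorname{Cov}(\zeta^3,G),
$$

and

$$
a_2\ge a^2,\qquad c_2\ge c^2. \tag{9}
$$

For a function $f(\omega,V)$, define the positively weighted average

$$
\{f\}=E[\theta\beta f].
$$

Every computation below follows from three rules. The subscripts $\omega$ and $V$ denote partial derivatives.

**1. Differentiation.** A derivative in $\omega$ or $V$ inserts a covariance with $h$ or $G$, respectively. Thus

$$
s_\omega=u-1,\quad u_\omega=\kappa,\quad s_V=\beta,\quad u_V=2\beta c,\quad \kappa_V=3\beta(c_2-u).
$$

**2. Integration over $\xi$.** For $F(h,\omega,V)$, Gaussian integration by parts gives $E[\xi F]=E[\partial_hF+G'(h)\,\partial_VF]$. Take $F=f$, $\zeta f$ and $\zeta^2f$, and use $\xi=\zeta+s$:

$$
E[sf]=E[\theta f_V], \tag{10}
$$

$$
E[(1-u)f]=\{f\}-E[\theta a f_V], \tag{11}
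$$

$$
E[(\kappa+su)f]=E[\theta a_2f_V]-2\{af\}. \tag{12}
$$

**3. Integration over $\omega$.** In the same way, $E[\tau f]=E[f_\omega+\theta f_V]$. By (10),

$$
E[\tau f]=E[f_\omega+sf]. \tag{13}
$$

We apply these rules only to polynomials in $\omega$, $h$ and posterior moments of $(h,G(h))$. Such functions are smooth. By Jensen's inequality, they and their derivatives have moments of all orders, which justifies each integration by parts.

### 4.2 Four identities

**Lemma 1.** *Let $S=E[s^2u]\ge0$. Then*

$$
\{\tau^2\}=\eta/q+2\{\tau a\}, \tag{14}
$$

$$
S=\eta-\{s^2\}+2\{as\}, \tag{15}
$$

$$
\Delta=\{a_2+as-\tau a\}, \tag{16}
$$

$$
7\Delta=S+\{3(a_2+c_2-2ac)-2\tau a-4\tau c\}. \tag{17}
$$

*Proof.* Rule (10), applied to $f=\tau,\ \tau^2s,\ \tau s^2,\ s^3,\ \tau u,\ \kappa$, gives

$$
\begin{gathered}
E[\tau s]=0,\qquad E[\tau^2s^2]=\{\tau^2\},\qquad E[\tau s^3]=2\{\tau s\},\\
Es^4=3\{s^2\},\qquad E[\tau su]=2\{\tau c\},\qquad E[s\kappa]=3\{c_2-u\}.
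\end{gathered} \tag{18}
$$

Rule (11) with $f=s^2$ is (15). With $f=u$ and $f=\tau s$ it gives

$$
\Delta=\{u\}-2\{ac\},\qquad 2\{\tau c\}=\{\tau a\}-\{\tau s\}. \tag{19}
$$

Rule (13) with $f=\tau s^2$ reads $\{\tau^2\}=\eta/q+4\{\tau c\}+2\{\tau s\}$. By (19), this is (14).

Rule (13) with $f=s^3$ reads $2\{\tau s\}=3(S-\eta)+3\{s^2\}$. By (15),

$$
\{\tau s\}=3\{as\}. \tag{20}
$$

We now evaluate $E[s\kappa]+S$ in three ways: by (13) with $f=su$, by (12) with $f=s$, and by (18). The results are

$$
\Delta+2\{\tau c\}\;=\;\{a_2\}-2\{as\}\;=\;3\{c_2\}-3\{u\}+S .
$$

Equating the first two expressions and using (19) and (20) gives (16). The same two relations put (16) in the form

$$
3\Delta=\{3a_2-2\tau a-2\tau c\}.
$$

Equating the first and third expressions, and eliminating $\{u\}$ by (19), gives

$$
4\Delta=S+\{3c_2-6ac-2\tau c\}.
$$

The sum of the last two equations is (17). ∎

## 5 A detailed analysis of the different transfer functions

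### 5.1 Arbitrary monotone units

Since $E[s^2+u\,|\,\omega]=1$, equation (18) gives $\{\tau^2\}=1/q-E[\tau^2u]$. Hence, by (14) and (18),

$$
2\{\tau a\}=\frac{1-\eta}q-E[\tau^2u],\qquad 4\{\tau c\}=2E[\tau su].
$$

Substituting in (17), we obtain

$$
7\Delta+\frac{1-\eta}{q}=3\{a_2+c_2-2ac\}+E\big[u(s-\tau)^2\big]. \tag{21}
$$

By (9), $a_2+c_2-2ac\ge(c-a)^2$. The right side of (21) is therefore nonnegative, which proves Theorem 1(a).

For small $\eta$ we need a second consequence of (17). Put $W=\{\omega a\}=q\{\tau a\}$. Then

$$
7\Delta\ge\{3(c-a)^2-4\tau(c-a)-6\tau a\}\ge-\tfrac43\{\tau^2\}-6\{\tau a\},
$$

and (14) yields

$$
7q\Delta\ge-\tfrac43\,\eta-\tfrac{26}3\,W. \tag{22}
$$

So far only monotonicity has been used.

### 5.2 Sigmoidal units

**Lemma 2.** *Let $G$ be a sigmoid. At every $(\omega,V)$ where $\omega a>0$, we have $as<0$ and $|s|\ge|\omega|+|a|$. In particular, $\omega a\le s^2/4$ everywhere.*

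*Proof.* By the symmetry $(\omega,V)\to(-\omega,-V)$, we may assume $\omega>0$. Since $G$ is odd, the posterior mean of $h$ given $|h|=t$ is

$$
\psi(t)=t\tanh w(t),\qquad w(t)=\omega t+VG(t).
$$

The function $w$ vanishes at $0$. On $[0,\infty)$ it is increasing if $V\ge0$, and convex if $V<0$. In either case, once $w$ is positive it is nondecreasing from there on. The same is then true of $\psi$.

Let $\hat h_+=\max(\hat h,0)$. The set where $\psi>\hat h_+$ is thus a half-line $(t_1,\infty)$ or is empty. The slope $G'$ is even, positive and nonincreasing in $|h|$. In the first case,

$$
\langle G'(h)(h-\hat h_+)\rangle=\big\langle G'(|h|)\,(\psi(|h|)-\hat h_+)\big\rangle\le G'(t_1)(\hat h-\hat h_+)\le0 .
$$

In the second case the middle expression is nonpositive directly.

It follows that $a\le\hat h_+-\hat h$. If $a>0$, then $\hat h<0$ and $a\le-\hat h=-\omega-s$, as claimed. ∎

*Proof of Theorem 1(b).* Suppose first that $q\le\frac12$. Equations (14)–(16) give

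$$
\Delta+\frac\eta{2q}=S+\Big\{a_2-as+s^2-2(1-q)\tau a+\big(\tfrac12-q\big)\tau^2\Big\}.
$$

We show that the expression in braces is pointwise nonnegative. Where $\tau a\le0$, this follows from $a_2-as+s^2\ge a^2-as+s^2\ge0$.

Where $\tau a>0$, Lemma 2 gives $as<0$ and $|s|\ge|a|+q|\tau|$. The expression is then at least

$$
3a^2-(2-5q)\,\tau a+\big(\tfrac12-q+q^2\big)\tau^2 .
$$

This quadratic form has discriminant $13q^2-8q-2$, which is negative on $[0,\frac12]$. Hence $q\Delta\ge-\eta/2$.

Now let $q>\frac12$. Lemma 2, (15) and (16) give

$$
4W\le\{s^2\}=\eta-S+2\Delta-2\{a_2\}+\frac{2W}q\le\eta+2\Delta+\frac{2W}q .
$$

Suppose that $q\Delta<-\eta/2$. Then

$$
(4-2/q)\,W<(1-1/q)\,\eta<(4-2/q)\,\frac\eta4,
$$

so $W<\eta/4$. But (22) now gives $7q\Delta>-\frac43\eta-\frac{13}6\eta=-\frac72\eta$, a contradiction. ∎

### 5.3 Rectifying units

*Proof of Theorem 1(c).* Let $\eta_\omega=E[s^2|\omega]$ and $\eta_*=L^2/(1+L^2)$.

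Integrating the derivative of $\pi$ shows that $\langle\xi\rangle=\langle zG'(h)\rangle$. Consequently

$$
s=\frac{\langle L^2\xi+zG'(h)\rangle}{1+L^2}.
$$

By Jensen's inequality, $\eta_\omega\le(L^4+L^2)/(1+L^2)^2=\eta_*$.

For a lower bound, condition on $\omega$ alone. The covariance of $\xi$ and $V$ is then $\ell(\omega)=E_\xi\,G'(\omega+\xi)$, and the variance of $V$ is at most $1+L^2$. Comparison with the best linear estimator gives

$$
\eta_\omega\ge\frac{\ell(\omega)^2}{1+L^2}.
$$

The rectifier condition implies $\ell(\omega)+\ell(-\omega)\ge L$. Thus the even part of $\omega\mapsto\eta_\omega$ lies between $\eta_*/4$ and $\eta_*$.

Put $t=\omega/\sqrt q$, a standard Gaussian. By (14) and (18),

$$
2W-\eta=E[(t^2-2)\,\eta_\omega]\le\frac{\eta_*}4\big(-1+3E(t^2-2)_+\big).
$$

Since $E(t^2-2)_+=2/(e\sqrt\pi)-\operatorname{erfc}(1)<0.26$, we have $W\le\eta/2$. Equation (22) then gives $7q\Delta\ge-\frac{17}3\eta$. ∎

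### 5.4 Uniqueness of the mean-field solution

We return to the original units and write $m=m_\sigma$.

*Proof of Theorem 2(i).* With $t=\lambda/(1+r\lambda)$, we have

$$
m=\int t\,d\sigma,\qquad m'=-\int t^2d\sigma,\qquad m''=2\int t^3d\sigma .
$$

The Cauchy–Schwarz inequality gives $mm''\ge2m'^2$, so $1/m$ is concave. Since $1/m(0)\ge1/\rho$, the positive function

$$
\chi(r)=\frac1r\Big(\frac1{m(r)}-\frac1\rho\Big)
$$

is nonincreasing. Equations (7) say that $D(r)=1$, where

$$
D(r)=\frac{\alpha\,\eta(v)}{rv}=\alpha\rho\,\chi(r)\,\frac{\eta(v)}{\rho-v},\qquad v=m(r).
$$

By (5) and $m'<0$, we have $D'<0$ everywhere.

As $r\to0$, we have $D\to\infty$, because $\eta(v)/v\ge\eta(\rho)/\rho$. As $r\to\infty$, we have $D\to0$, because $\eta\to0$ while $rm(r)$ increases. So there is exactly one solution. The remaining claims follow from $\Phi_\sigma'=\frac12\,r\,m'\,(D-1)$. ∎

We record two consequences. First, by (4), the map

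$$
v\longmapsto m_\sigma\big(\alpha\eta(v)/v\big) \tag{23}
$$

is continuous and nondecreasing. Its iterates, started from $m_\sigma(0)$, therefore decrease to the unique solution. Second, since $\ln(1+x)\ge x/(1+x)$,

$$
0\le\min\Phi_\sigma\le\Phi_\sigma(0)=\alpha\Psi(m_\sigma(0)). \tag{24}
$$

The full strength of (5) also gives uniqueness for rotationally invariant connectivities. For those ensembles, let $\sigma$ be the spectrum of the covariance of the local fields. The replica and message passing equations [16, 17] then take the form

$$
m_\sigma(\gamma)=v\,(1-\eta(v)),\qquad \frac1{m_\sigma(\gamma)}=\frac1v+\gamma . \tag{25}
$$

**Proposition 1.** *For a sigmoid or a rectifier, and any spectrum $\sigma$, equations (25) have at most one solution with $\gamma>0$ and $0<v\le\rho$.*

*Proof.* The equations imply $\eta/(1-\eta)=\gamma v$. If $\sigma$ is a point mass, the second equation fixes $v$, and this relation fixes $\gamma$.

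Otherwise $(1/m)'>1$. Then $\chi>1$, and the second equation makes $v$ strictly decreasing in $\gamma$. The relation becomes

$$
\rho\,(\chi(\gamma)-1)\,\frac{\eta}{(1-\eta)q}=1 .
$$

By (5), its left side is strictly decreasing in $\gamma$. ∎

## 6 Evaluation of the output entropy and of the equivocation

Once the solution is unique, a single decoder bounds the information from both sides. This is a version of the area argument of coding theory [18], used for related estimation problems in [19, 20].

By rotation invariance of $J$, we may take $C$ diagonal. Both terms of (2) then have the form

$$
K_N=I(\boldsymbol y;\boldsymbol V|J,\boldsymbol d),\qquad y_j=d_j+\sqrt{\lambda_j}\,n_j .
$$

Here the $n_j$ are standard Gaussians and the $d_j$ are centred Gaussians, all independent. The pairs $(\lambda_j,Ed_j^2)$ are bounded and have a limiting empirical law. The law of the $\lambda_j$ tends to a spectrum $\sigma$, and $E|\boldsymbol y|^2/N\to\rho$.

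For the output entropy, $\boldsymbol d=0$ and $\sigma=\sigma_1$. For the equivocation, $\boldsymbol d=\boldsymbol x$ and $\sigma=\sigma_0$; this term vanishes if $b_0=0$.

An additional observation $\boldsymbol Y=\sqrt\gamma\,\boldsymbol y+\boldsymbol n'$, with standard Gaussian noise $\boldsymbol n'$, gives a problem of the same form. It replaces $\lambda_j$ by $\lambda_j/(1+\gamma\lambda_j)$, and hence $m_\sigma(r)$ by $m_\sigma(r+\gamma)$.

Let $v(\alpha,\gamma)$ be the corresponding solution of (7), and let $\Phi^*(\alpha,\gamma)$ be the minimum of the potential. Since the minimum is nondegenerate, both are differentiable, and

$$
\partial_\alpha\Phi^*=\Psi(v),\qquad \partial_\gamma\Phi^*=\tfrac12\big(v-m_\sigma(\gamma)\big).
$$

By (24), $\Phi^*$ vanishes as $\alpha\to0$ and as $\gamma\to\infty$. Therefore

$$
\Phi^*(\alpha,0)=\int_0^\alpha\Psi(v(\alpha',0))\,d\alpha'=\frac12\int_0^\infty\big(m_\sigma(\gamma)-v(\alpha,\gamma)\big)\,d\gamma . \tag{26}
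$$

In Sections 6.1 and 6.2 we assume that $G$ is Lipschitz.

### 6.1 A message passing decoder

Let $\varphi_t$ and $f_t$ be Lipschitz functions, applied to each component. Starting from $\hat{\boldsymbol y}^0=\boldsymbol d$, iterate

$$
\begin{aligned}
\boldsymbol\omega^t&=J\hat{\boldsymbol y}^t-\mathsf b_t\,\varphi_{t-1}(\boldsymbol\omega^{t-1},\boldsymbol V),\\
\boldsymbol p^{t+1}&=J^{T}\varphi_t(\boldsymbol\omega^t,\boldsymbol V)-\mathsf c_t\,\hat{\boldsymbol y}^t,\\
\hat y^{t+1}_j&=f_{t+1}(p^{t+1}_j,d_j,\lambda_j).
\end{aligned}
$$

Here $\mathsf b_0=0$, $\mathsf b_t=N^{-1}\sum_j\partial_pf_t$ and $\mathsf c_t=N^{-1}\sum_i\partial_\omega\varphi_t$. We use the following published result.

**State evolution** ([8], proved in [9]; see also [21]). *For fixed $t$, the empirical law of $(y_j,d_j,\lambda_j,p_j^{t+1})$ converges in probability, together with its second moments. In the limit,*

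$$
p^{t+1}=\alpha E[G'(h)\,\partial_V\varphi_t]\;y+\sqrt{\alpha E\varphi_t^2}\;n ,
$$

*where $n$ is an independent standard Gaussian. In the coefficients, $\varphi_t$ is evaluated at $(\omega,G(h)+z)$, and $(h,\omega)$ is centred Gaussian with the limiting second moments of $(y_j,\hat y^t_j)$.*

**Lemma 3.** *For each $\varepsilon>0$, a fixed number of iterations produces an estimate $\hat{\boldsymbol y}$ with the following property. Both $|\hat{\boldsymbol y}|^2/N$ and $\hat{\boldsymbol y}\cdot\boldsymbol y/N$ converge in probability to $\rho-\tilde v$, where $|\tilde v-v(\alpha,0)|<\varepsilon$.*

*Proof.* Suppose that both limits equal $\rho-v_t$ at step $t$. This holds at $t=0$, with $v_t=m_\sigma(0)$. Then $(h,\omega,V)$ is the scalar channel of Section 3.1 at $v=v_t$. Integration by parts shows that $p^{t+1}$ has signal-to-noise ratio

$$
\frac{\alpha\,(E[\xi\varphi_t])^2}{v_t\,E\varphi_t^2}.
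$$

Choose a Lipschitz $\varphi_t$ close to $s$ in $L^2$. This ratio is then as close as we wish to $\alpha\eta(v_t)/v_t$.

Next choose a Lipschitz $f_{t+1}$ close in $L^2$ to $E[y\,|\,p^{t+1},d,\lambda]$. Multiply it by the constant that makes the error uncorrelated with the estimate. The hypothesis then holds at step $t+1$, with $v_{t+1}$ arbitrarily close to the image of $v_t$ under (23). That map is continuous and its iterates converge to $v(\alpha,0)$, which proves the lemma. ∎

We replace $\hat{\boldsymbol y}$ by $0$ whenever $|\hat{\boldsymbol y}|^2>2\rho N$. The limits in Lemma 3 then also hold in $L^1$.

### 6.2 Matching bounds on the information

*Upper bound.* By the chain rule,

$$
K_N=\sum_{l=1}^M\Big(H(V_l|V_1,\dots,V_{l-1},J,\boldsymbol d)-\tfrac12\ln2\pi eb\Big).
$$

The terms are nonnegative and uniformly bounded.

Take $l=\lceil\alpha'N\rceil$, and construct $\hat{\boldsymbol y}$ by Lemma 3 from the first $l-1$ outputs and rows of $J$. The row $J_l$ is independent of $(\boldsymbol y,\hat{\boldsymbol y})$. Hence $(J_l\cdot\boldsymbol y,\,J_l\cdot\hat{\boldsymbol y})$ converges in law, with bounded fourth moments, to the pair $(h,\omega)$ of the scalar channel at $\tilde v$.

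Let $P(V|\omega)$ be the conditional density of that channel. The entropy in the $l$-th term is at most $-E\ln P(V_l|J_l\cdot\hat{\boldsymbol y})$. The function $\ln P$ is continuous and, by Jensen's inequality, grows at most quadratically in absolute value. So the upper limit of the $l$-th term is at most $\Psi(\tilde v)$.

Let $\varepsilon\to0$ and integrate over $\alpha'$. The reverse Fatou lemma and (26) give

$$
\limsup_{N\to\infty}K_N/N\le\Phi^*(\alpha,0).
$$

*Lower bound.* Let $\mathcal E_N(\gamma)$ be the minimum mean square error per component of $\boldsymbol y$, given $(\boldsymbol Y,\boldsymbol V,J,\boldsymbol d)$. Let $\mathcal E_N^0(\gamma)$ be the same error without $\boldsymbol V$. By data processing,

$$
K_N\ge I(\boldsymbol Y;\boldsymbol V|J,\boldsymbol d)=I(\boldsymbol y;\boldsymbol Y|\boldsymbol d)-I(\boldsymbol y;\boldsymbol Y|\boldsymbol V,J,\boldsymbol d).
$$

Apply the formula of [14] to both terms and let the signal-to-noise ratio of $\boldsymbol Y$ tend to infinity:

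$$
\frac{K_N}N\ge\frac12\int_0^\infty\big(\mathcal E^0_N(\gamma)-\mathcal E_N(\gamma)\big)\,d\gamma . \tag{27}
$$

The integrand is nonnegative, and $\mathcal E_N^0(\gamma)\to m_\sigma(\gamma)$. Lemma 3, applied to the problem with side information $\boldsymbol Y$, gives $\limsup\mathcal E_N(\gamma)\le v(\alpha,\gamma)$. Fatou's lemma and (26) yield

$$
\liminf_{N\to\infty}K_N/N\ge\Phi^*(\alpha,0).
$$

This proves Theorem 2(ii) for Lipschitz $G$.

*Optimality of the decoder.* We claim that $\mathcal E_N(0)\to v(\alpha,0)$. If not, then $\mathcal E_N(0)\le v(\alpha,0)-2\delta$ along a subsequence, for some $\delta>0$. Since $\mathcal E_N$ is nonincreasing and $v$ is continuous, $\mathcal E_N(\gamma)\le v(\alpha,\gamma)-\delta$ on a fixed interval. Then (27) contradicts the upper bound.

By orthogonality of the conditional mean,

$$
\frac1N\,E\big|\hat{\boldsymbol y}-E[\boldsymbol y|\boldsymbol V,J,\boldsymbol d]\big|^2\longrightarrow\tilde v-v(\alpha,0)<\varepsilon .
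$$

Take $\boldsymbol d=0$. The mean $E[\boldsymbol x|\boldsymbol V,J]$ is the image of $E[\boldsymbol y|\boldsymbol V,J]$ under the contraction $C(C+b_0I)^{-1}$, read as the identity when $b_0=0$. Applying this matrix to $\hat{\boldsymbol y}$ proves (iv).

### 6.3 Non-Lipschitz sigmoids and smoothness

Let $\boldsymbol X,\boldsymbol X'$ be square-integrable vectors in $\mathbb R^M$, independent of $\boldsymbol z$. Along the segment $\boldsymbol X_t=(1-t)\boldsymbol X+t\boldsymbol X'$,

$$
\frac d{dt}H(\boldsymbol X_t+\boldsymbol z)=\frac1b\,E\big[(\boldsymbol X'-\boldsymbol X)\cdot E[\boldsymbol z|\boldsymbol X_t+\boldsymbol z]\big]. \tag{28}
$$

Hence

$$
|H(\boldsymbol X+\boldsymbol z)-H(\boldsymbol X'+\boldsymbol z)|\le\big(M\,E|\boldsymbol X-\boldsymbol X'|^2/b\big)^{1/2}. \tag{29}
$$

The same bound holds for conditional entropies.

Apply (29) to a sigmoid $G$ and its Gaussian smoothing, which is a Lipschitz sigmoid. Their difference is uniformly bounded and tends to zero almost everywhere as the smoothing is removed. The resulting change in $K_N/N$ therefore vanishes when first $N\to\infty$ and then the smoothing is removed. By (29) with $M=1$, $\Psi$ converges uniformly in $v$, so $\min\Phi_\sigma$ converges. This completes (ii).

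For (iii), the parameters $A$ and $k$ can be absorbed by rescaling $b$, $C$ and $b_0$. Write

$$
\Psi=-E\ln P(V|\omega)-\tfrac12\ln2\pi eb .
$$

Every derivative of $\ln P$ in $(v,b)$ is a polynomial in posterior averages of functions of polynomial growth. These have moments of all orders, locally uniformly in the parameters. We may therefore differentiate under the integral any number of times.

It follows that $\Psi$ and $\eta=2v(\partial_v-\partial_q)\Psi$ are $C^\infty$ in $(v,q,b)\in(0,\infty)^3$. The solution of (7) satisfies $v,q>0$ and $D'\ne0$. The implicit function theorem now proves (iii). ∎

## 7 From the linear to the binary channel

Consider the family that underlies the expansion of [1],

$$
G_g(h)=\frac{\tanh(\sqrt g\,h)}{\sqrt g}=h-\frac g3h^3+\cdots,\qquad g\ge0 .
$$

**Corollary.** *In the model of Section 2, the limiting information $i(g)$ for $G_g$ is $C^\infty$ on $[0,\infty)$, and $i'(g)<0$ for every $g\ge0$. The limiting information for $A\tanh(kh)$ is $C^\infty$ in $A,k>0$. As $k\to\infty$, it tends to that of the binary transfer function $A\operatorname{sgn}h$.*

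*Proof.* The last two statements follow from Theorem 2 and (29). All derivatives of $G_g$ in $g$ grow polynomially in $h$, uniformly down to $g=0$. The argument of Section 6.3 therefore gives smoothness on $[0,\infty)$.

Let $v_1$ and $v_0$ be the solutions of (7) for $\sigma_1$ and $\sigma_0$. We have $m_{\sigma_1}>m_{\sigma_0}$, so comparing the monotone iterations (23) gives $v_1>v_0$. Stationarity in (8) gives

$$
i'(g)=\alpha\big(\partial_g\Psi(v_1)-\partial_g\Psi(v_0)\big),
$$

with the second term absent if $b_0=0$.

The function $\dot G=\partial_gG_g$ is strictly decreasing in $h$. The computation in (28) gives

$$
\partial_g\Psi=\frac1b\,E\operatorname{Cov}(G_g,\dot G)<0,
$$

which settles the case $b_0=0$.

For $b_0>0$, differentiate $\eta=1-E(\xi-s)^2$. The error $\xi-s$ is orthogonal to all functions of $(\omega,V)$, and $s_V>0$. Hence

$$
\partial_g\eta=2E\big[s_V\operatorname{Cov}(\xi,\dot G)\big]<0 .
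$$

By (4),

$$
i'(g)=\alpha\int_{v_0}^{v_1}\frac{\partial_g\eta}{2v}\,dv<0 . \qquad ∎
$$

Finally, monotonicity alone does not exclude a transition. The first example below is a sigmoid moved off centre, in the spirit of [12]. The second is odd, but is not concave on the positive axis.

**Proposition 2.** *Let $C=I$ and $b_0=0$. Take $G=\mathbf 1_{h>4}$ or $G=\mathbf 1_{h>4}-\mathbf 1_{h<-4}$. For every sufficiently large $b$, the limiting information is not differentiable in $\alpha$ at some $\alpha>0$.*

*Proof.* For these bounded, almost everywhere continuous functions, Theorem 1 of [6] gives

$$
i(\alpha)=\min_{0<v\le1}\Big(\tfrac12(v-1-\ln v)+\alpha\Psi(v)\Big).
$$

Every minimiser is interior and satisfies $R(v)=1/\alpha$, where $R(v)=\eta(v)/(1-v)$.

Suppose that the minimiser is unique for every $\alpha$. It is then a continuous and injective function of $\alpha$. It tends to $1$ as $\alpha\to0$ and to $0$ as $\alpha\to\infty$. Hence $R$ must be increasing on $(0,1)$.

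Since $G$ is bounded, expanding the likelihood and using dominated convergence gives

$$
\lim_{b\to\infty}b\,\eta(v)=E\big(E[\xi G(h)|\omega]\big)^2 .
$$

For the first function, this yields

$$
\lim_{b\to\infty}bR(v)=\frac1{2\pi(1-v)}\sqrt{\frac v{2-v}}\;e^{-16/(2-v)} .
$$

The ratio of the values at $v=1/5$ and $v=1/2$ is $\frac{5\sqrt3}{24}e^{16/9}>2.1$. For the second function, the limit is multiplied by $2(1+e^{16/(2-v)-16/v})$, which lies between $2$ and $4$.

In both cases $R(1/5)>R(1/2)$ for large $b$, so some $\alpha$ has two minimisers. Since $\Psi$ is strictly increasing, the one-sided derivatives of $i$ differ there. ∎

## 8 Conclusions

With Gaussian inputs, noise and connectivities, a large layer of centred sigmoidal or rectifying units has a single phase. Its information is given by (8) and depends smoothly on the parameters. For Lipschitz units, the optimal decoding error is reached by message passing. In particular, no transition of finite order separates the linear channel from the binary one, and the loss of information seen perturbatively in [1] holds at every degree of saturation.

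The tool that replaces log-concavity is Lemma 1, together with the identity (21). Both use only the monotonicity of the unit. The shape of the transfer function is needed only in the regime of small $\eta$, and Proposition 2 shows that some condition on it is necessary.

We have proved smoothness rather than analyticity, and we make no claim about the convergence of the diagrammatic series. Nor do we treat the cubic truncation of the hyperbolic tangent, which is not monotone. For rotationally invariant connectivities we have proved only the uniqueness statement of Proposition 1. Whether centred sigmoidal units can undergo a transition for some structured connectivity remains open.
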